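# Hierarchical Federated Learning with Stateful Sub-centers: Uniform Averaging Is the Only Safe Report

Claude

*Autonomous unpublished manuscript*

## Abstract

In hierarchical federated learning, a regional sub-center may run a primal-dual method such as FedDyn (consensus ADMM) for a fixed number $R$ of rounds, keep its state, and report to a global center. The natural design with correct fixed points is ADMM inside ADMM, with warm starts and no accuracy test. It converges when $R=1$ and when the inner problems are solved exactly. We prove that, with the usual last-iterate report, it can diverge exponentially for every finite $R\ge2$, every pair of penalties and every global step size. The losses are smooth and strongly convex, in dimension six. No time-invariant linear global rule with correct fixed points repairs this. Neither does any weighting of the inner iterates, except the uniform average. With the uniform average, the stack converges on every solvable convex problem satisfying the usual optimality condition, for all $R$ and all penalties. This remains true when the sub-centers report asynchronously at unequal fixed speeds.

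**Keywords:** Hierarchical Federated Learning, Nested ADMM, Asynchronous Aggregation

## 1. Introduction

Federated learning (FL) across regional centers involves fast links inside each center and slow links between centers. Inside a center, FedDyn (Acar et al., 2021) and FedPD (Zhang et al., 2021) handle heterogeneous data by keeping a dual variable for each client. With full participation they are forms of ADMM. Between centers, buffering (Nguyen et al., 2022) and cached updates (Wang et al., 2023) reduce waiting. Xie et al. (2024) combine these ideas in HGA-FL. Each sub-center runs $R$ FedDyn rounds, retains its dual variables, and uploads its last model to an asynchronous global center.

Their experiments show that the two levels interact strongly. In one setting, FedDyn sub-centers reach 77% accuracy under one global rule and 7% under another (their Table 2). This raises a general question: **when does a stack of two convergent, stateful methods converge?** HGA-FL restarts each sub-center from the global model, which moves the fixed points away from the optimum (Section 2.2). The standard remedy is to give each sub-center a proximal anchor. The result is nested ADMM with a fixed inner budget.

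Existing theory does not cover this method. Inexact ADMM is known to converge under summable errors (Eckstein and Bertsekas, 1992) or relative-error tests (Eckstein and Yao, 2018). A recent analysis of inexact FedDyn also uses tolerances (Dai and Yan, 2026). Fixed budgets have been justified for certain inner solvers that have no dual state of their own (Bredies and Sun, 2015; Liu et al., 2021). For tree networks, Nguyen et al. (2026) replace nested ADMM by a different algorithm.

We answer the question for every report that is a weighted combination of the inner iterates. Our contributions are the following.

- **Divergence for every finite budget.** For each $R\ge2$, last-iterate nested ADMM diverges on some smooth strongly convex problem. This happens from the standard initialization, however small the global step is.
- **An exact characterization.** The failure extends to every non-uniform weighting and every time-invariant linear global rule with correct fixed points. Convergence on all convex problems is possible if and only if the weights are uniform.
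- **An asynchronous method.** With uniform weights, we obtain exact convergence with no condition linking the penalties, budgets and latencies. In the rate, heterogeneity between centers is divided by the number of global rounds, and heterogeneity inside centers by the number of inner rounds.

The necessity of uniform weights is our main result. The sufficiency proof adapts two known ideas. Sliding methods warm-start from the last inner iterate and pass an average outward (Lan, 2016; Lan et al., 2020). Scattering variables preserve stability under delay (Anderson and Spong, 1989; Hatanaka et al., 2018).

The closest negative results we know are the divergence of three-block ADMM (Chen et al., 2016) and the piecewise quadratic counterexamples for the heavy-ball method (Lessard et al., 2016; Goujaud et al., 2023). We borrow from the latter the use of a loss that looks like different quadratics along an orbit. The idea that periodic modulation breaks reciprocity comes from wave physics (Sounas and Alù, 2017).

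## 2. Framework and System Model

There are $M$ sub-centers, and sub-center $j$ has $N_j$ clients. In one *call*, a sub-center receives an anchor, runs $R$ rounds with its clients, and returns a report. Table 1 lists the notation. We write $\operatorname{avg}_i$ for the mean over the clients of one sub-center.

**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $\theta_{j,i},\ g_{j,i},\ z_{j,i}$ | Model, dual variable and state of a client |
| $x_j,\ v_j,\ y_j$ | Model, anchor and report of a sub-center |
| $c_j,\ w$ | Cached vector and global model |
| $\alpha,\ \beta,\ \epsilon$ | Inner penalty, outer penalty, and $\epsilon=\beta/(\alpha+\beta)$ |
| $\omega\in\mathbb R^R$ | Report weights, with $\sum_r\omega_r=1$ |
| $\eta\in(0,1)$ | Global step size |

### 2.1. Training Objective

We minimize
$$F(w)=\frac1M\sum_{j=1}^M F_j(w),\qquad F_j(w)=\operatorname{avg}_iF_{j,i}(w),\qquad w\in\mathbb R^d .$$
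Clients evaluate $\operatorname{prox}_{F_{j,i}/\alpha}(z)=\arg\min_\theta\{F_{j,i}(\theta)+\frac\alpha2\|\theta-z\|^2\}$ exactly.

### 2.2. Sub-center Proximal Method

Dropping the index $j$, one round with anchor $v$ is
$$\begin{aligned}
\theta_i&=\operatorname{prox}_{F_i/\alpha}(z_i), & g_i&=\alpha(z_i-\theta_i),\\
x&=(1-\epsilon)\operatorname{avg}_i(\theta_i-g_i/\alpha)+\epsilon v,\qquad & z_i^+&=x+g_i/\alpha .
\end{aligned}\tag{1}$$
For $\beta=0$ this is the FedDyn round in Equations (3)–(6) of Xie et al. (2024). For $\beta>0$ it is ADMM applied to $F_j+\frac\beta2\|\cdot-v\|^2$.

> **Algorithm 1: One call of a sub-center**
> 1. Receive $v_j$, keeping the states $z_{j,i}$ from the previous call.
> 2. Run $R$ rounds of (1), producing $x_j^1,\dots,x_j^R$.
> 3. Report $y_j=\sum_r\omega_rx_j^r$.

The last-iterate report is $\omega=(0,\dots,0,1)$.

**Why an anchor is needed.** HGA-FL takes $\beta=0$ and overwrites $x_j$ with $w$ before each call. Consider one client per sub-center, with $F_j(w)=\frac{a_j}2(w-o_j)^2$, and put $q_j=\alpha/(\alpha+a_j)$. Measure all variables from $o_j$. Then $z^R=q_j^{R-1}z^1$ and $x^R=(2q_j-1)z^R$, and at rest $z^1=w+(1-q_j)z^R$. In the original coordinates, the uploaded difference is therefore
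$$x_j^R-w=-\frac{1-q_j^R}{1-(1-q_j)q_j^{R-1}}\,(w-o_j).$$
With a full buffer, HGA-FL rests where these differences sum to zero. For $R\ge2$ the coefficient is a bounded rational function of $a_j$, so it is not proportional to $a_j$. The rest point is thus generally not optimal. From now on, $\beta>0$.

**An energy inequality.** A *reference* is a point $u$ with $F(u)<\infty$, together with vectors $p_{j,i}$ whose means $p_j=\operatorname{avg}_ip_{j,i}$ satisfy $\sum_jp_j=0$. Define
$$z^\circ_{j,i}=u+\frac{p_{j,i}}\alpha,\quad v_j^\circ=u+\frac{p_j}\beta,\quad c_j^\circ=u-\frac{p_j}\beta,\quad V_j=\frac\alpha2\operatorname{avg}_i\|z_{j,i}-z_{j,i}^\circ\|^2 .$$
The gap and the residual of a call are
$$G_j=\frac1R\sum_r\operatorname{avg}_i\big[F_{j,i}(\theta^r_{j,i})-F_{j,i}(u)-\langle p_{j,i},\theta^r_{j,i}-u\rangle\big],\qquad E_j=\frac\alpha{2R}\sum_r\operatorname{avg}_i\|\theta^r_{j,i}-x_j^r\|^2 .$$

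**Proposition 1.** *Let the losses be proper, closed and convex, let $\omega$ be uniform, and put $c_j=2y_j-v_j$. For every reference, the values $V_j$ and $V_j^+$ before and after a call satisfy*
$$\frac{V_j^+-V_j}R+G_j+E_j\le\frac\beta4\Big(\|v_j-v_j^\circ\|^2-\|c_j-c_j^\circ\|^2\Big).\tag{2}$$

The proof is in Supplementary Material A.

### 2.3. Global Aggregation

In the asynchronous mode below, each call of sub-center $j$ takes a fixed time $\tau_j>0$, including communication. In the synchronous mode we set $\tau_j=1$.

> **Algorithm 2: Global center**
>
> *Standard start:* $z_{j,i}=v_j=c_j=w^0$, so all dual variables are zero. At all times, $w=\frac1M\sum_jc_j$.
>
> *Synchronous mode.* When all reports have arrived:
> 1. Set $c_j\leftarrow2y_j-v_j$ for all $j$, and update $w$.
> 2. Send $v_j\leftarrow(1-\eta)v_j+\eta(2w-c_j)$ to every sub-center $j$.
>
> *Asynchronous mode.* When sub-center $j$ reports:
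> 1. Let $\tilde w_j$ be the time average of $w$ over the call that just ended.
> 2. Simultaneously set $c_j\leftarrow2y_j-v_j$ and $v_j\leftarrow(1-\eta)v_j+\eta(2\tilde w_j-c_j)$.
> 3. Send $v_j$ to sub-center $j$.

The synchronous mode with $\eta=\frac12$ is FedDyn with penalty $\beta$, with the sub-centers as its clients. Other values of $\eta$ give relaxed ADMM.

Our negative result covers many more rules. Let $\bar v$ and $\bar y$ denote means over $j$. A *stationary rule* has the form
$$v_j^{t+1}=\sum_{l\ge0}\Big[a_l\bar v^{t-l}+b_l\bar y^{t-l}+a_l'(v_j^{t-l}-\bar v^{t-l})+b_l'(y_j^{t-l}-\bar y^{t-l})\Big],\tag{3}$$
where the coefficients are real and finitely many are nonzero. This allows momentum, extrapolation from cached reports, tracking corrections and a fixed delay.

A sub-center at rest satisfies $\beta(v_j-y_j)\in\partial F_j(y_j)$. Optimality therefore corresponds to $y_1=\dots=y_M=\bar v$. We call a rule *exact* if these are precisely its constant solutions, that is,
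$$1-\sum_la_l=\sum_lb_l\ne0,\qquad\sum_la_l'=1,\qquad\sum_lb_l'\ne0.\tag{4}$$
The synchronous mode is the exact rule with $(a_0,b_0,a_0',b_0')=(1-2\eta,\,2\eta,\,1,\,-2\eta)$. The asynchronous mode with equal $\tau_j$ is also an exact stationary rule.

## 3. Convergence Analysis

### 3.1. Assumptions

**Assumption 1** *(Convexity).* The losses are proper, closed and convex. There is an *optimal reference*, meaning one with $p_{j,i}\in\partial F_{j,i}(u)$ for all $j,i$.

For finite convex losses, the second condition says only that $F$ has a minimizer.

**Assumption 2** *(Bounded diversity).* At every point there are subgradients $\hat g_{j,i}$ of the $F_{j,i}$, with means $\hat g_j=\operatorname{avg}_i\hat g_{j,i}$ and $\hat g=\frac1M\sum_j\hat g_j$, such that for all $j$,
$$\|\hat g_j-\hat g\|\le\sigma_g,\qquad\operatorname{avg}_i\|\hat g_{j,i}-\hat g_j\|^2\le\bar\sigma^2 .$$

Assumption 2 is used only in Corollary 2.

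### 3.2. Main Theorems and Analysis

**Theorem 1.** *Fix $R\ge2$, penalties $\alpha,\beta>0$, any non-uniform $\omega\in\mathbb R^R$ with sum one, and any exact stationary rule. There is a problem on $\mathbb R^6$ with two sub-centers and the following properties.*

1. *Every client loss is $\mu$-strongly convex and $L$-smooth, for some $0<\mu<L$ with $\sqrt{\mu L}=\alpha$.*
2. *From some initial state, $\|\bar y^t-w^*\|=C\varrho^t$ for all $t\ge0$. Here $w^*$ is the minimizer, $C>0$ and $\varrho>1$.*

*For the synchronous mode of Algorithm 2, the initial state can be taken to be the standard start.*

**Theorem 2.** *Let $\omega$ be uniform and let Assumption 1 hold. Take any $\alpha,\beta>0$, any $\eta\in(0,1)$ and any budgets $R_j\ge1$, which may differ between sub-centers. In either mode of Algorithm 2, from any initial state, the global, sub-center and client models converge to a common minimizer of $F$. If the losses are smooth and strongly convex, the synchronous mode converges linearly.*

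The two theorems give the characterization.

**Corollary 1.** *For fixed $R,\alpha,\beta$ and $\omega$, the following are equivalent.*

1. *The weights $\omega$ are uniform.*
2. *Nested ADMM converges from every initial state on every problem satisfying Assumption 1.*
3. *Some exact stationary rule keeps the reports bounded, from every initial state, on every problem with smooth strongly convex losses.*

For the rate, assign to each call the mean of its client models over clients and rounds. Let $\hat w$ be the average of this vector over the sub-centers and over the time interval $[0,T]$, using at each time the call in progress.

**Corollary 2.** *In the setting of Theorem 2, let Assumption 2 hold and use the standard start. Put $D=\|w^0-w^*\|$ for a minimizer $w^*$, and $\sigma^2=\sigma_g^2+\bar\sigma^2$. Then*
$$F(\hat w)-F(w^*)\le\frac1{TM}\sum_j\tau_j\left[\frac{\beta D^2+\sigma_g^2/\beta}{2\eta}+\frac{\alpha D^2+\sigma^2/\alpha}{R_j}\right].$$
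*With $\eta=\frac12$, $\beta=\sigma_g/D$, $\alpha=\sigma/D$ and $R_j=R$, the synchronous bound is*
$$\frac{2D\sigma_g}{T}+\frac{2D\sigma}{RT}.$$

The proofs are in Supplementary Material B and C.

**Remark (mechanism).** Let the anchor of a very stiff sub-center rotate slowly in a plane. The report is then approximately a complex multiple of the anchor's increment. For uniform weights, a conservation law forces this multiple to be real. For any other weights, a convex loss can give it a small imaginary part. This injects energy at first order in the rotation frequency, while the damping supplied by a stationary rule is of second order.

**Remark (scope).** In Theorem 1, the condition number and the number of clients depend on the parameters and on the rule. The choice $\alpha=\sqrt{\mu L}$ is the classical ADMM tuning (Giselsson and Boyd, 2017). We make no divergence claim for $\alpha\gg L$. Some restriction on the global rule is necessary, because a rule that repeats one anchor for ever more calls can imitate exact inner solves.

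## 4. Conclusion

For stacked ADMM with a fixed inner budget, the report decides whether a general convergence guarantee exists. Last iterates, tail averages and all other non-uniform weightings admit exponential divergence. The uniform average needs one extra vector per sub-center and always converges in the convex setting. It remains open how fast $R$ must grow with the condition number to make the last iterate safe. Our positive result also leaves open non-convex losses and call durations that vary over time.

## Supplementary Material

### A. Proof of Proposition 1

Consider one round, and let $\bar\theta,\bar g,\bar p$ be means over clients. From (1),
$$z_i-z_i^+=\theta_i-x,\qquad \beta(v-x)=\alpha(x-\bar\theta)+\bar g.\tag{5}$$
Also $\alpha(z_i^+-z_i^\circ)=\alpha(x-u)+g_i-p_i$. Expanding the squares in $V$ gives
$$\begin{aligned}
V-V^+-\frac\alpha2\operatorname{avg}_i\|\theta_i-x\|^2
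&=\operatorname{avg}_i\langle\theta_i-x,\ \alpha(x-u)+g_i-p_i\rangle\\
&=\operatorname{avg}_i\langle\theta_i-u,\ g_i-p_i\rangle-\langle x-u,\ \beta(v-x)-\bar p\rangle .
\end{aligned}$$
The last inner product equals $\frac\beta4(\|v-v^\circ\|^2-\|2x-v-c^\circ\|^2)$. Since $g_i\in\partial F_i(\theta_i)$, we have $\langle\theta_i-u,g_i\rangle\ge F_i(\theta_i)-F_i(u)$.

Now average over the $R$ rounds. The terms in $V$ telescope, and Jensen's inequality gives $\frac1R\sum_r\|2x^r-v-c^\circ\|^2\ge\|2y-v-c^\circ\|^2$. This proves (2). ∎

### B. Proof of Theorem 1

We first study a linear model in which some clients may change within a call. We then realize that model by fixed convex losses and find a growing solution. The parameters are chosen in the order $N,\gamma,\delta,\phi,\rho$.

#### B.1. Describing a client by its reflection

**Lemma 1.** *Let $\nabla\psi$ be $\rho$-Lipschitz with $\rho<1$ and $\nabla\psi(0)=0$. There is a loss $f$, minimized at $0$, with $2\operatorname{prox}_{f/\alpha}-I=\nabla\psi$. It is $\mu$-strongly convex and $L$-smooth, where $\mu=\alpha\frac{1-\rho}{1+\rho}$ and $L=\alpha\frac{1+\rho}{1-\rho}$.*

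*Proof.* The function $\varphi=\frac14\|\cdot\|^2+\frac12\psi$ is $\frac{1-\rho}2$-strongly convex and $\frac{1+\rho}2$-smooth. Its conjugate $\varphi^*$ is therefore $\frac2{1+\rho}$-strongly convex and $\frac2{1-\rho}$-smooth. Take $f=\alpha(\varphi^*-\frac12\|\cdot\|^2)$. Then $\operatorname{prox}_{f/\alpha}=(\nabla\varphi^*)^{-1}=\nabla\varphi$, which fixes $0$. ∎

We call $\psi$ the *type* of the client. Number the rounds consecutively, so that call $t$ consists of the rounds $k=tR+r$ with *phase* $r\in\{1,\dots,R\}$. Round (1) becomes
$$x^k=\epsilon v+(1-\epsilon)\operatorname{avg}_i\nabla\psi_i(z_i^k),\qquad z_i^{k+1}=x^k+\tfrac12\big(z_i^k-\nabla\psi_i(z_i^k)\big).\tag{6}$$
Until Section B.6 we allow $\rho=1$, for which (6) is still defined.

#### B.2. A linear model

Identify $\mathbb R^6$ with $\mathbb C^3$ and write $z=(z_{(1)},z_{(2)},z_{(3)})$. Let $n_1=(\cos\phi,\sin\phi,0)$ and $n_2=(-\sin\phi,\cos\phi,0)$.

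Sub-center 2 has one client, of type $\frac12|n_1^\top z|^2-\frac12|n_2^\top z|^2$.

Sub-center 1 has an odd number $N\ge3$ of clients. One *stiff* client has type $\frac12|z_{(1)}|^2-\frac12|z_{(2)}|^2$. For each sign there are $(N-1)/2$ *probes*, whose type depends for now on the phase:
$$\psi_r^\pm=\tfrac12|z_{(1)}|^2\mp\operatorname{Re}(\gamma_rz_{(2)}\overline{z_{(3)}}),\qquad\nabla\psi_r^\pm=\big(z_{(1)},\ \mp\bar\gamma_rz_{(3)},\ \mp\gamma_rz_{(2)}\big).$$
Put $\Lambda=\operatorname{diag}(\gamma_1,\dots,\gamma_R)$ and $\nu=1-(1-\epsilon)/N$, so that $\epsilon<\nu<1$.

We look for a *mode*: a solution in which every variable is multiplied by $\lambda\in\mathbb C$ from one call to the next. We require the probes to have last two coordinates $(\xi,\pm\zeta)$, and all other states, sub-center models and anchors to have third coordinate zero. This is consistent with (6), because the third components of $\nabla\psi_r^\pm$ cancel in the average.

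A scalar signal in a mode is determined by its values during call $0$, a vector in $\mathbb C^R$. A delay of one round acts on this vector by
$$S(x^1,\dots,x^R)=(x^R/\lambda,\ x^1,\dots,x^{R-1}).$$
Since $S^R=\lambda^{-1}I$, the matrix $I-S$ is invertible for $\lambda\ne1$. Also $(I-S)\mathbf 1=(1-1/\lambda)e_1$. Put $P=(I-S/2)^{-1}S$. For $\lambda\neq1$ near $1$, the equations split into three kinds of scalar channel.

**Channel 0** is the first coordinate of sub-center 1, or the direction $n_1$ of sub-center 2. Here $x=\epsilon v\mathbf 1+(1-\epsilon)Sx$. The report is $H_0v$, where
$$H_0(\lambda)=\epsilon\,\omega^\top(I-(1-\epsilon)S)^{-1}\mathbf 1,\qquad H_0(1)=1 .$$

**Channel 1** is the second coordinate of sub-center 1. With $h$ the state of the stiff client, (6) reads
$$\begin{aligned}
x&=\epsilon v\mathbf 1-(1-\nu)h-(\nu-\epsilon)\bar\Lambda\zeta,\qquad &(I-S)h&=Sx,\\
\xi&=P(x+\tfrac12\bar\Lambda\zeta),&\zeta&=\tfrac12P\Lambda\xi .
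\end{aligned}$$
Multiply the first equation by $I-S$ and eliminate $h$. Then $(x,\xi,\zeta)$ is $\epsilon(1-1/\lambda)v$ times the solution of
$$(I-\nu S)x+(\nu-\epsilon)(I-S)\bar\Lambda\zeta=e_1,\qquad\xi=P(x+\tfrac12\bar\Lambda\zeta),\qquad\zeta=\tfrac12P\Lambda\xi .\tag{7}$$
This system is nonsingular at $\lambda=1$, $\Lambda=0$, and hence nearby. Let $m(\lambda)=\omega^\top x$ for its solution. The function $m$ is holomorphic near $1$, and the report is $H_1v$ with
$$H_1(\lambda)=\epsilon(1-1/\lambda)\,m(\lambda).$$

**Channel 2** is the direction $n_2$ of sub-center 2. The same calculation with $N=1$ gives
$$H_2(\lambda)=\epsilon(1-1/\lambda)\,\omega^\top(I-\epsilon S)^{-1}e_1 .$$

The functions $H_0$ and $H_2$ are rational with real coefficients.

#### B.3. Non-uniform weights give a non-real response

Take $\Lambda=\gamma J$ with $J=I+\mathrm i\delta\,e_{r_0}e_{r_0}^\top$, where $\gamma$ and $\delta$ are real.

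**Lemma 2.** *If $\omega$ is not uniform, there are $N$, $r_0$ and $\gamma\in(0,\frac12)$ such that, at $\lambda=1$ and $\delta=0$:*

1. *system (7) is nonsingular, every $\xi_r$ is nonzero, and the ratios $\zeta_r/\xi_r$ are pairwise distinct;*
2. *$m(1)$ is real and $\partial_\delta\operatorname{Im}m(1)\ne0$.*

*Proof.* At $\lambda=1$, the matrix $S$ is the cyclic shift, $P$ has positive entries, and $P\mathbf 1=2\cdot\mathbf 1$. For $\gamma=0$ the solution of (7) is
$$x_0=\frac{(1,\nu,\dots,\nu^{R-1})}{1-\nu^R},\qquad\xi_0=Px_0,\qquad\zeta=0 .$$
The solution is analytic in $(\gamma,\delta)$ and real when $\delta=0$. Put $\ell^\top=\omega^\top(I-\nu S)^{-1}(I-S)$. Expanding (7) in $\gamma$ gives
$$\xi=\xi_0+O(\gamma^2),\qquad\zeta=\tfrac\gamma2PJ\xi_0+O(\gamma^3),$$
$$m(1)=\omega^\top x_0-\tfrac{(\nu-\epsilon)\gamma^2}2\,\ell^\top\bar JPJ\xi_0+O(\gamma^4).$$
Consequently, at $\delta=0$,
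$$\partial_\delta\operatorname{Im}m(1)=-\tfrac{(\nu-\epsilon)\gamma^2}2\,W_{r_0}+O(\gamma^4),\qquad W_r=(P^\top\ell)_r(\xi_0)_r-\ell_r(P\xi_0)_r .$$

Let $N\to\infty$, so that $\nu\to1$. Diagonalizing $S$ shows that $(I-\nu S)^{-1}(I-S)\to I-\frac1R\mathbf 1\mathbf 1^\top$. Hence $\ell\to\ell_*=\omega-\frac1R\mathbf 1$. Also $(1-\nu^R)\xi_0\to2\cdot\mathbf 1$, and therefore
$$(1-\nu^R)\,W\to2(P^\top-2I)\ell_* .$$
Since $P-2I=-2(I-S/2)^{-1}(I-S)$, the kernel of $P^\top-2I$ consists of the constant vectors. The vector $\ell_*$ is nonzero and has sum zero, so it is not in this kernel. Thus some $r_0$ has $W_{r_0}\ne0$ for all large $N$.

It remains to separate the ratios. At $\delta=0$ we have $\zeta_r/\xi_r=\frac\gamma2\kappa_r+O(\gamma^3)$, where $\kappa_r=(P\xi_0)_r/(\xi_0)_r$ is a rational function of $\nu$. Evaluate it at $\nu=0$, where $x_0=e_1$. For $r=2,\dots,R$, with indices modulo $R$,
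$$(\xi_0)_{r+1}=\tfrac12(\xi_0)_r,\qquad(P\xi_0)_{r+1}=(\xi_0)_r+\tfrac12(P\xi_0)_r .$$
So $\kappa_{r+1}=\kappa_r+2$, and the $R$ values are distinct at $\nu=0$. They are then distinct for all but finitely many $\nu$. Choose a large odd $N$ that avoids these values, and then a small $\gamma$. ∎

This is the only step that uses non-uniformity. For uniform weights, summing the first equation of (7) gives $m(1)=1/(R(1-\nu))$ for every $\Lambda$.

#### B.4. Realizing the phases by a fixed type

Choose a smooth, compactly supported $\chi:\mathbb C\to[0,1]$ that equals $1$ near the ratio $\zeta_{r_0}/\xi_{r_0}$ of Lemma 2 and equals $0$ near the other ratios. Let $U_r$ be an open neighborhood of the $r$-th ratio on which $\chi$ is constant. Define
$$\Psi(a,b)=\chi(b/a)\operatorname{Re}(\mathrm ia\bar b)\quad(a\neq0),\qquad\Psi(0,b)=0 .$$
This function is smooth on $\mathbb C^2\setminus\{0\}$ and positively homogeneous of degree two. Its Hessian is therefore bounded there, and its gradient is globally Lipschitz, with some constant $C_\chi$. Give the probes the fixed types
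$$\psi^+(z)=\tfrac12|z_{(1)}|^2-\gamma\operatorname{Re}(z_{(2)}\overline{z_{(3)}})-\gamma\delta\,\Psi(z_{(2)},z_{(3)}),\qquad\psi^-(z)=\psi^+(z_{(1)},z_{(2)},-z_{(3)}).$$

Fix $\delta>0$ so small that (7) remains nonsingular at $\lambda=1$ and:

- $\gamma(1+\delta C_\chi)\le1$, so that $\nabla\psi^\pm$ are $1$-Lipschitz;
- $\operatorname{Im}m(1)\ne0$;
- the solution of (7) at $\lambda=1$ satisfies
$$\xi_r\ne0\quad\text{and}\quad\zeta_r/\xi_r\in U_r\qquad\text{for all }r.\tag{8}$$

Condition (8) persists for $\lambda$ near $1$. It is unchanged when $(\xi,\zeta)$ is multiplied by a nonzero complex number. Along any such mode, $\psi^\pm$ therefore coincides with $\psi_r^\pm$ near the probe's state in every round of phase $r$. If the anchor of channel 1 is zero, the two gradients still agree, since $\nabla\Psi(0)=0$.

Hence every mode of the linear model with $\lambda$ near $1$ solves (6) for the fixed types.

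#### B.5. Closing the global loop

For sequences proportional to $\lambda^t$, rule (3) with $M=2$ says
$$\bar y=A\bar v,\qquad y_1-y_2=-B(v_1-v_2),$$
where
$$A=\frac{\lambda-\sum_la_l\lambda^{-l}}{\sum_lb_l\lambda^{-l}},\qquad B=-\frac{\lambda-\sum_la'_l\lambda^{-l}}{\sum_lb'_l\lambda^{-l}} .$$
By (4), both functions are holomorphic near $1$, with $A(1)=1$ and $B(1)=0$. The two equations are equivalent to
$$(A+B)v_2=2y_1-(A-B)v_1,\qquad(A+B)v_1=2y_2-(A-B)v_2 .$$

Put $\pi_l=(2H_l-A+B)/(A+B)$ for $l=0,1,2$. At $\lambda=1$ we have $\pi_0=1$ and $\pi_1=\pi_2=-1$. On the first two coordinates, the loop equations are $v_2=\Pi_1v_1$ and $v_1=\Pi_2v_2$, where
$$\Pi_1=\operatorname{diag}(\pi_0,\pi_1),\qquad\Pi_2=\pi_0n_1n_1^\top+\pi_2n_2n_2^\top .$$
Computing the trace and determinant of $\Pi_2\Pi_1$ gives
$$\det(I-\Pi_2\Pi_1)=\cos^2\!\phi\,(1-\pi_0^2)(1-\pi_1\pi_2)+\sin^2\!\phi\,(1-\pi_0\pi_1)(1-\pi_0\pi_2).$$
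A nonzero mode therefore exists whenever
$$\tan^2\phi=\Xi(\lambda):=-\frac{(1-\pi_0^2)(1-\pi_1\pi_2)}{(1-\pi_0\pi_1)(1-\pi_0\pi_2)} .\tag{9}$$

The denominator equals $4$ at $\lambda=1$. We examine the two factors of the numerator.

First, $1-\pi_0=2(A-H_0)/(A+B)$ is a real rational function vanishing at $1$. It is not identically zero, because $|A|\to\infty$ as $\lambda\to\infty$ while $H_0$ stays bounded. So $1-\pi_0^2$ has a zero of finite order at $1$, with a real leading coefficient.

Second, $\pi_l=-1+2(H_l+B)/(A+B)$. So $1-\pi_1\pi_2$ vanishes at $1$, with derivative
$$2\big(\epsilon\,m(1)+H_2'(1)+2B'(1)\big).$$
This number is not real.

It follows that $\Xi(\lambda)=C_0(\lambda-1)^k(1+O(\lambda-1))$ for some $k\ge2$ and some $C_0\notin\mathbb R$. The equation $C_0s^k=1$ has a root $s_0$ with $\operatorname{Re}s_0>0$. For $k\ge3$ this holds because the roots are equally spaced on a circle. For $k=2$ the two roots are opposite, and they are purely imaginary only if $C_0$ is real.

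Set $\tan^2\phi=\vartheta^k$ with $\vartheta>0$. As $\vartheta\to0$, the functions $\vartheta^{-k}\Xi(1+\vartheta s)$ converge locally uniformly to $C_0s^k$. By Hurwitz's theorem, (9) has a root $\lambda_0=1+\vartheta(s_0+o(1))$. Fix $\vartheta$ so small that $|\lambda_0|>1$, the formulas above and (8) hold at $\lambda_0$, and $A(\lambda_0)\ne0$ and $\pi_0(\lambda_0)\ne-1$.

#### B.6. Making the losses smooth and strongly convex

Let $\rho=1-1/n$ for a large integer $n$. Multiply every type by $\rho$. Then replace each client by $n-1$ copies of itself, all in the same state, and one *neutral* client of type $\psi=0$. By (6), the state of a neutral client affects no other variable.

The mode equations of the three channels depend polynomially on $\rho$. At $\rho=1$ they are nonsingular for $\lambda$ near $\lambda_0$. Thus the functions $H_l$ and the ratios in (8) converge, uniformly near $\lambda_0$, to their former values as $\rho\to1$. Channel 0 is still the same in both sub-centers, so (9) keeps its form.

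By Hurwitz's theorem again, for large $n$ there is a root $\lambda$ of (9) with $|\lambda|>1$ at which (8), $A\ne0$ and $\pi_0\ne-1$ all hold. By Section B.4, the corresponding mode is a trajectory for the fixed types. Its values at negative times supply the initial memory of rule (3). Lemma 1 turns all types into $\mu$-strongly convex, $L$-smooth losses minimized at $0$, with $\sqrt{\mu L}=\alpha$.

This mode has $\bar v\ne0$. Otherwise $v_2=-v_1\neq0$, and $v_1$ would be an eigenvector of both $\Pi_1$ and $\Pi_2$ with eigenvalue $-1$. Since $\pi_0\ne-1$, it would be parallel to both $(0,1,0)$ and $n_2$, which is impossible because $\sin\phi\ne0$. Hence $\|\bar y^t\|=|A|\,\|\bar v\|\,|\lambda|^t$. This proves claims 1 and 2.

#### B.7. The standard start

Let $(u,p)$ be any reference. Replace each loss $f_{j,i}$ by $f_{j,i}(\cdot-u)+\langle p_{j,i},\cdot\rangle$. The new problem has minimizer $u$ and the same $\mu,L$. By (1) and (4), its trajectories are the old ones shifted by $z_{j,i}^\circ$ in the states, by $v_j^\circ$ in the anchors, and by $u$ in the models.

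In the synchronous mode, a trajectory is determined by its initial states and anchors. Let these be $\check z_{j,i}$ and $\check v_j$ for the divergent trajectory. Choose
$$u=w^0-\tfrac12(\check v_1+\check v_2),\qquad p_j=\beta(w^0-u-\check v_j),\qquad p_{j,i}=\alpha(w^0-u-\check z_{j,i}).$$
Then $p_1+p_2=0$. The initial states of the neutral clients are free, so we can choose them to make $\operatorname{avg}_ip_{j,i}=p_j$ for both $j$. The shifted trajectory has $z_{j,i}=v_j=w^0$ initially, which is the standard start. ∎

### C. Proofs of Theorem 2 and Corollary 2

**Two identities.** Fix a reference. The mean of the $c_j^\circ$ is $u$, and $2u-c_j^\circ=v_j^\circ$. Reflection about the mean preserves sums of squares, so at all times
$$\sum_j\|2w-c_j-v_j^\circ\|^2=\sum_j\|c_j-c_j^\circ\|^2.\tag{10}$$
Both modes set $v_j^+=(1-\eta)v_j+\eta\hat v_j$, where $\hat v_j$ is $2w-c_j$ or $2\tilde w_j-c_j$. Hence
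$$\frac{\|v_j^+-v_j^\circ\|^2-\|v_j-v_j^\circ\|^2}\eta=\|\hat v_j-v_j^\circ\|^2-\|v_j-v_j^\circ\|^2-(1-\eta)\|\hat v_j-v_j\|^2.\tag{11}$$

**A potential.** At time $s$, let $s_j$ be the starting time of the current call of sub-center $j$, and evaluate $V_j$ at that starting time. In the synchronous mode put
$$\Phi_j=\frac{V_j}{R_j}+\frac\beta{4\eta}\|v_j-v_j^\circ\|^2 .$$
In the asynchronous mode put
$$\Phi_j=\tau_j\Big(\frac{V_j}{R_j}+\frac\beta{4\eta}\|v_j-v_j^\circ\|^2\Big)+\frac\beta4\Big[(s_j+\tau_j-s)\|c_j-c_j^\circ\|^2+\int_{s_j}^s\|2w-c_j-v_j^\circ\|^2\Big].$$
By (10), $\Phi=\sum_j\Phi_j$ is constant between reports. We claim that each completed call lowers $\Phi$ by at least
$$\tau_j\Big(G_j+E_j+\tfrac\beta4(1-\eta)\|\hat v_j-v_j\|^2\Big),\tag{12}$$
where synchronous calls are counted together.

In the synchronous mode, add (2) and $\frac\beta4$ times (11), sum over $j$, and apply (10). In the asynchronous mode, the square bracket is at least $\tau_j\|\hat v_j-v_j^\circ\|^2$ just before the report, by Jensen's inequality. Just after the report it equals $\tau_j\|c_j-c_j^\circ\|^2$ for the new cache. Adding (2) and (11) with the same factors gives (12).

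**Convergence.** Take an optimal reference, so that $G_j\ge0$. Then $\Phi$ is nonincreasing, the states and anchors are bounded, and $E_j\to0$ and $\hat v_j-v_j\to0$. In particular, the change of the states per round and of the anchors per call tends to zero.

Choose times $s^{(n)}\to\infty$ along which all states and anchors converge. The same limits hold for all calls within any fixed time before $s^{(n)}$. Proximal maps are continuous and $E_j\to0$. So on these calls the client models, sub-center models and reports of sub-center $j$ converge to a common point $u_j$. The dual variables converge to some $p_{j,i}\in\partial F_{j,i}(u_j)$.

By (5), $v_j\to u_j+p_j/\beta$, and hence $c_j\to u_j-p_j/\beta$. Let $u$ be the resulting limit of $w$. The relation $\hat v_j-v_j\to0$ gives $u_j=u$ for every $j$. Averaging the limits of the $c_j$ then gives $\sum_jp_j=0$.

Thus $(u,p)$ is an optimal reference. Its potential is nonincreasing and tends to zero along $s^{(n)}$, so it tends to zero. All models therefore converge to the minimizer $u$.

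**Linear rate.** Suppose the losses are $\mu$-strongly convex and $L$-smooth, and use the optimal reference. Then
$$G_j\ge\frac\mu{2R_j}\sum_r\operatorname{avg}_i\|\theta_{j,i}^r-u\|^2,\qquad\|g_{j,i}-p_{j,i}\|\le L\|\theta_{j,i}-u\| .$$
In the first round of a call, (1) and (5) give
$$z_i-z_i^\circ=\theta_i-u+\frac{g_i-p_i}\alpha,\qquad v-v^\circ=x-u+\frac{\alpha(x-\bar\theta)+\bar g-\bar p}\beta .$$
So in the synchronous mode $\Phi_j\le C_1(G_j+E_j)$, for a constant $C_1>1$ that does not depend on the call. By (12), $\Phi^+\le(1-1/C_1)\Phi$. This proves Theorem 2.

**Proof of Corollary 2.** For any reference, (12) bounds the sum of $\tau_jG_j$ over completed calls by $\Phi(0)-\Phi(T)$. For the call in progress at time $T$, (2) gives
$$(T-s_j)G_j\le\tau_j\Big(\frac{V_j}{R_j}+\frac\beta4\|v_j-v_j^\circ\|^2\Big)\le\Phi_j(T).$$
Hence $\sum_j\int_0^TG_j\le\Phi(0)$ for every reference.

Take the subgradients of Assumption 2 at $\hat w$, and choose $u=w^*$ and $p_{j,i}=\hat g_{j,i}-\hat g$. By convexity, each summand of $G_j$ is at least
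$$F_{j,i}(\hat w)-F_{j,i}(w^*)+\langle\hat g,\theta_{j,i}^r-\hat w\rangle+\langle p_{j,i},w^*-\hat w\rangle .$$
The last two terms average to zero. Therefore $F(\hat w)-F(w^*)\le\Phi(0)/(TM)$.

At the standard start, $V_j\le\alpha D^2+\sigma^2/\alpha$. The parallelogram law gives
$$\|v_j-v_j^\circ\|^2+\|c_j-c_j^\circ\|^2\le2\big(D^2+\sigma_g^2/\beta^2\big).$$
Substituting these bounds into $\Phi(0)$ and using $\eta<1$ proves the corollary. ∎
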